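\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Transferring Exponential Inequalities from Sample Means\\ to U-Statistics of Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han (2018) obtained an exponential inequality for U-statistics of a time series that is $\beta$-mixing and stays geometrically $\alpha$-mixing after conditioning on some observations. We replace the $\beta$-mixing and the conditioning by an assumption that involves no decay of dependence: the log-likelihood ratio of the sample against some product measure is of the order of the sample size, with exponential tails. Under this assumption, a Bernstein inequality for sample means passes to U-statistics of every order with arbitrary bounded measurable kernels, and for stationary series the two inequalities are equivalent. Ordinary geometric $\alpha$-mixing therefore suffices, and some series that are not mixing at all are covered. We prove that the scale of the likelihood assumption is optimal. Our inequality also holds under Han's assumptions, where it adapts to the variance of the kernel and has no $\log\log$ factor.
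\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_T$ be random variables with a common law $P$ on a measurable space $\cX$, and let $h:\cX^r\to\R$ be measurable with $|h|\le M$. We study how tightly the U-statistic
\[
U(h):=\binom Tr^{-1}\sum_{1\le t_1<\dots<t_r\le T}h(X_{t_1},\dots,X_{t_r})
\]
concentrates around $\theta(h):=\int h\,dP^r$. Write $\sigma^2:=\int(h-\theta(h))^2dP^r$. For independent observations and symmetric $h$, the argument of \citet{hoeffding} gives
\begin{equation}\label{eq:iid}
\P(|U(h)-\theta(h)|\ge x)\le2\exp\Big(-\frac{cTx^2}{\sigma^2+Mx}\Big),
\end{equation}
where $c>0$ depends only on $r$. Thus U-statistics obey the same inequality as sample means.

For time series the two cases have needed different assumptions. Sample means satisfy Bernstein inequalities, with logarithmic losses, under geometric $\alpha$-mixing alone \citep{mpr}. The following is known for $r\ge2$.
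\begin{itemize}
\item \citet{bv} treat $\phi$-mixing data and kernels with a summable orthogonal expansion. \citet{shw19,shw20} treat geometrically $\alpha$-mixing data and kernels with controlled tensor approximations, which they construct by Fourier methods.
\item For geometrically ergodic Markov chains one can use the bounded differences inequality of \citet{dg}. Finer bounds for uniformly ergodic chains and $r=2$ are due to \citet{ddl}.
\item Under $\beta$-mixing, \citet{yoshihara} and, recently, \citet{giraudo} prove moment bounds and limit theorems for general kernels.
\end{itemize}
The result closest to ours allows every bounded kernel and needs no Markov structure. The mixing coefficients in it are recalled in Section~\ref{sec:main}.

\begin{proposition}[\citealp{han}]\label{prop:han}
Let $\{X_t\}$ be strictly stationary and $h$ symmetric. Suppose:
\begin{itemize}
\item[{\bf(A1)}] $\beta(n)\le K/n$ for all $n\ge1$;
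\item[{\bf(A2)}] $\alpha(n)\le Ke^{-\gamma n}$, and for all $1\le J<r$ and $t_1<\dots<t_J$ the same bound holds almost surely for the regular conditional law of $\{X_t\}_{t>t_J}$ given $X_{t_1},\dots,X_{t_J}$.
\end{itemize}
Then there are constants $C,c>0$ such that, for large $T$ and all $x\ge0$,
\begin{equation}\label{eq:han}
\P\Big(|U(h)-\theta(h)|\ge\frac{CM}{\sqrt T}+x\Big)\le2\exp\Big(-\frac{cTx^2}{M^2+Mx(\log T)(\log\log4T)}\Big).
\end{equation}
\end{proposition}

The difficulty behind (A2) is already visible for $r=2$. The sum $\sum_{s>t}h(X_t,X_s)$ is a linear statistic, but its summand $h(X_t,\cdot)$ was selected by looking at the data. Assumption (A2) postulates that the selection does no harm.

We bound the harm instead. Suppose the sample has a density $f$ with respect to a product probability measure, with $\log f$ of order $T$. By the chain rule, an average observation then carries a bounded amount of information about the later ones. A U-statistic averages over the selecting observations, so only this average matters. As a result, the density enters our exponential moment bounds through $f^{r/T}$ rather than through $f$.

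This yields a transfer principle from sample means to U-statistics that assumes neither mixing nor stationarity (Theorem~\ref{thm:transfer}). It gives a strengthened form of \eqref{eq:han} under ordinary $\alpha$-mixing (Theorem~\ref{thm:main}), and the condition on $\log f$ is of the exact order needed (Proposition~\ref{prop:sharp}). We close Section~\ref{sec:main} with consequences for rank correlation matrices.

Three ingredients are borrowed. Our telescoping decomposition is that of \citet{han}, with conditional laws replaced by other reference laws. Averaging exponential moments by convexity goes back to \citet{hoeffding}. The idea of charging a data-dependent selection for the information it uses comes from adaptive data analysis \citep{rz,xr}.

\subsection{Notation}
We assume $T\ge\max(r,2)$, and write $[T]=\{1,\dots,T\}$ and $X=(X_1,\dots,X_T)$. Let $\cI_r$ be the set of increasing $r$-tuples in $[T]$. For a tuple $t$, put $X_t=(X_{t_1},X_{t_2},\dots)$. The norm $\|\cdot\|$ of a matrix is its operator norm, and $\|\cdot\|_{\max}$ is its largest absolute entry. Positive constants $C,c$ may change between lines, and $a\lesssim b$ means $a\le Cb$. They never depend on $T$ or on the deviation level.

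\section{Main results}\label{sec:main}

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\P(A\cap B)-\P(A)\P(B)|$. Let $\beta(\mathcal A,\mathcal B)$ be the total variation distance (supremum over sets) between the joint law on $\mathcal A\otimes\mathcal B$ and the product of its marginals. The coefficients $\alpha(n)$ and $\beta(n)$ are the suprema over $j$ of these quantities for $\mathcal A=\sigma(X_s:s\le j)$ and $\mathcal B=\sigma(X_s:s\ge j+n)$.

\subsection{Main theorem}

We use three assumptions, with constants $K,L\ge1$ and $\gamma>0$.
\begin{itemize}
\item {\bf Assumption (B1).} The $X_t$ have a common law $P$, and $\alpha(n)\le Ke^{-\gamma n}$ for $n\ge1$.
\item {\bf Assumption (B2).} At least one of the following holds.
\begin{itemize}
\item[(a)] $X$ has a density $f$ with respect to some product $\nu_1\otimes\dots\otimes\nu_T$ of probability measures, and
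\begin{equation}\label{eq:info}
\P\big(\log f(X)>LTz\big)\le2e^{-z}\qquad\text{for all }z\ge1.
\end{equation}
\item[(b)] $\beta(n)\le Ke^{-\gamma n}$ for $n\ge1$.
\item[(c)] The mixing conditions (A1) and (A2) hold.
\end{itemize}
In cases (b) and (c) we set $L=1$.
\item {\bf Assumption (B3).} The kernel $h$ is measurable and $|h|\le M$.
\end{itemize}
Put $\sigma_*^2:=\sigma^2\log(eM/\sigma)$, with $\sigma_*=0$ if $\sigma=0$. Note that $\sigma_*\le M$.

\begin{theorem}\label{thm:main}
Under Assumptions {\rm(B1)--(B3)} there is $c>0$, depending only on $r,K,\gamma$, such that for all $x>0$,
\begin{equation}\label{eq:main}
\P(|U(h)-\theta(h)|\ge x)\le2\exp\Big(-\frac{cTx^2}{L(\sigma_*^2+Mx\log T)}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Case (a) is the point of the theorem. It involves no conditional mixing and no $\beta$-mixing, and a bounded transition density together with a finite moment is enough for it (Proposition~\ref{prop:suff}). Cases (b) and (c) come from the same proof. Case (c) shows that the theorem contains Proposition~\ref{prop:han}, with $\sigma_*^2$ in place of $M^2$ and without the offset or the $\log\log$ factor.
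\end{remark}

In case (a), mixing is used only to control sums. The next theorem makes this precise.

\begin{definition}
Let $v,w\ge0$ and $b\ge1$. The law of $(Z_s)_{s\in I}$, where $I\subset[T]$, has \emph{property $S(v,w,b)$} if, for all measurable $g_s:\cX\to[-1,1]$ and all $|\eta|\le1/b$,
\begin{equation}\label{eq:S}
\log\E\exp\Big(\eta\sum_{s\in I}\{g_s(Z_s)-\E g_s(Z_s)\}\Big)\le1+\eta^2\Big(v\sum_{s\in I}\E g_s(Z_s)^2+wT\Big).
\end{equation}
\end{definition}

We now let the law $P_s$ of $X_s$ depend on $s$, and the kernel depend on the indices. For a family $h=(h_t)_{t\in\cI_r}$, write $h^2=(h_t^2)$ and
\[
U(h)=\binom Tr^{-1}\sum_{t\in\cI_r}h_t(X_t),\qquad
\theta(h)=\binom Tr^{-1}\sum_{t\in\cI_r}\int h_t\,d(P_{t_1}\otimes\dots\otimes P_{t_r}).
\]

\begin{theorem}[Transfer principle]\label{thm:transfer}
Suppose the law of $X$ has property $S(v,w,b)$ and a density $f$ with respect to a product of probability measures. There is $C_r$, depending only on $r$, such that for all measurable $|h_t|\le1$ and all $u\ge1$,
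\[
\P\bigg(|U(h)-\theta(h)|>C_r\Big\{\sqrt{\frac{(v\,\theta(h^2)+w)u}{T}}+\frac{(v+b)u}{T}\Big\}\bigg)\le e^{-u}+\P\big(\log f(X)>Tu\big).
\]
\end{theorem}

For stationary series the principle becomes a necessary and sufficient condition.

\begin{corollary}\label{cor:iff}
Let $\{X_t\}$ be strictly stationary and satisfy \eqref{eq:info} with the same $L$ for every $T$. Let $b_T\ge1$ be nondecreasing. Say that $H_r$ holds if there is $c>0$ such that
\[
\P(|U(h)-\theta(h)|\ge x)\le2\exp\Big(-\frac{cTx^2}{1+b_Tx}\Big)
\]
for all $T\ge r$, all $x>0$ and all symmetric measurable kernels $|h|\le1$ of order $r$. Then, for every $r$, $H_r$ holds if and only if $H_1$ holds.
\end{corollary}

The variance term in \eqref{eq:main} also gives an exponential form of Hoeffding's linearization.

\begin{corollary}\label{cor:lin}
Let $\{X_t\}$ satisfy {\rm(B1)} and {\rm(B2)} with the same constants for every $T$. Let $h$ be symmetric, bounded and measurable, and put $h_1(x)=\int h(x,\cdot)\,dP^{r-1}$. For each $\epsilon>0$ there is $C$, which may depend on $h$ and $P$, such that for all $T$ and $u\ge1$,
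\[
\P\bigg(\Big|U(h)-\theta(h)-\frac rT\sum_{s=1}^T\{h_1(X_s)-\theta(h)\}\Big|>\epsilon\sqrt{\frac uT}+\frac{Cu\log T}T\bigg)\le Ce^{-u}.
\]
\end{corollary}

The remainder here is $o_P(T^{-1/2})$. For stationary series, the central limit theorem of \citet{ibragimov} for sums therefore extends to $U(h)$. No continuity of the kernel is needed, in contrast with \citet{dw}, who allow slower mixing.

Three comparisons with earlier work may help. (i) \citet{em} also use a density with respect to a product measure. They multiply the independent tail bound by a power of a Hellinger integral. When that integral is exponential in $T$, their bound is informative only for $x$ above a constant, whereas \eqref{eq:main} reaches $x\asymp T^{-1/2}$. (ii) The constants of \citet{shw20} involve the $L^1$ norm of the Fourier transform of $h$, whereas ours involve only $\sigma$ and $M$. (iii) \citet{shw20} and \citet{ddl} obtain faster rates for degenerate kernels. We do not, and Proposition~\ref{prop:sharp} shows that no such rate holds uniformly in case (a).

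\subsection{Discussion of Assumption (B2)}

We first give conditions for \eqref{eq:info} that can be read off from a model.

\begin{proposition}\label{prop:suff}
Let the $X_t$ have a common law $P$, and let $0<a<1\le B$. Each of the following implies \eqref{eq:info}, with $L$ depending only on $a$, $B$ and, in {\rm(ii)}, on $d$.
\begin{itemize}
\item[\rm(i)] $\cX$ is countable and $\sum_xP(\{x\})^{1-a}\le B$.
\item[\rm(ii)] $\cX=\R^d$, $\E|X_1|^a\le B$, and $X$ has a Lebesgue density bounded by $B^T$.
\end{itemize}
\end{proposition}

The density bound in (ii) holds if each $X_t$ has a conditional density at most $B$ given its predecessors. An example is any function of the past plus an independent innovation with bounded density.

Case (a) is not contained in cases (b) and (c).

\begin{proposition}\label{prop:singular}
There is a strictly stationary sequence that satisfies {\rm(B1)}, satisfies \eqref{eq:info} with $L=5$ for every $T$, and has $\beta(n)=1$ for every $n$.
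\end{proposition}

Finally, the following family of examples shows that \eqref{eq:info} is sharp.

\begin{proposition}\label{prop:sharp}
There are absolute constants $c_0>0$ and $T_0$ with the following property. For $T\ge T_0$, $u\ge1$ and $1\le\lambda\le T$, there is a strictly stationary sequence in some $\R^d$, with standard normal marginal $P$, such that:
\begin{itemize}
\item[\rm(i)] $\alpha(n)\le e^{-n}$ and $\beta(n)\le2e^{-u}\one(n<T)$ for all $n\ge1$;
\item[\rm(ii)] $X$ has a density $f$ with respect to $P^T$, and for all $z\ge0$,
\[
\P(\log f(X)>z)\le e^{-u}+e^{-z},\qquad\P(\log f(X)>\lambda T+z)\le e^{-z};
\]
\item[\rm(iii)] the kernel $h(x,y)=\mathrm{sign}\langle x,y\rangle$ has $\theta(h)=0$, and $\P\big(U(h)\ge c_0\sqrt{\lambda/T}\big)\ge c_0e^{-u}$.
\end{itemize}
\end{proposition}

This has three consequences.

First, replace $LTz$ in \eqref{eq:info} by $T\Lambda(z)$, where $\Lambda$ is nondecreasing and $\Lambda(z)\ge z$. \emph{Together with {\rm(B1)}, the modified condition implies \eqref{eq:han}, uniformly over sequences and kernels, if and only if $\Lambda(z)=O(z)$.} Sufficiency is Theorem~\ref{thm:main}. For necessity, choose $u$ with $\Lambda(u)/u$ large and put $\lambda=\Lambda(u)/2$. The first bound in (ii) gives the modified condition for $z\le u$, and the second gives it for $z>u$. For large $T$, \eqref{eq:han} would bound the probability in (iii) by $2e^{-c\lambda}$, which is less than $c_0e^{-u}$. With $\Lambda(z)=Lz$, the same example shows that the factor $L$ in front of $\sigma_*^2$ has the right order.

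Second, take $\lambda=T$ and $u=T^a$ with $0<a<1$. Then $\beta(n)\le2\exp(-n^a)$, but $\P(U(h)\ge c_0)\ge c_0\exp(-T^a)$. So the conditioning cannot simply be deleted from (A2), and the rate in case (b) cannot be relaxed to a stretched exponential.

Third, the kernel in (iii) is degenerate, yet its U-statistic can be of order $T^{-1/2}$ in case (a) with $L=2$.

\subsection{Applications to high-dimensional inference}

For Gaussian series we recover the inequality of the independent case, with no logarithm.

\begin{corollary}\label{cor:gauss}
Let $\{X_t\}$ be a centered stationary Gaussian sequence in $\R^d$. Suppose the covariance matrix of $X$ has its spectrum in $[1/\kappa,\kappa]$. Then \eqref{eq:iid} holds for every measurable $|h|\le M$, with $c$ depending only on $r,d,\kappa$.
\end{corollary}

\begin{proof}
The covariance of $X$ is at most $q:=\kappa^2$ times its block diagonal part. Under this condition, Theorem~1 of \citet{cdp} gives $\E\prod_sF_s(X_s)\le\prod_s(\E F_s(X_s)^q)^{1/q}$ for all measurable $F_s\ge0$. Take $F_s=\exp(\eta\{g_s-\E g_s(X_s)\})$ and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives $S(q,0,2q)$. Proposition~\ref{prop:suff}(ii) gives \eqref{eq:info}. Apply Theorem~\ref{thm:transfer} to $(h-\theta(h))/(2M)$, with $Lu$ in place of $u$, and then Lemma~\ref{lem:convert}(i).
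\end{proof}

The hypothesis holds for all $T$ when the spectral density has eigenvalues bounded above and away from zero. Such a series need not be $\alpha$-mixing: a jump in a scalar spectral density rules this out \citep[Chapter~V]{ir}.

Now let $X_t\in\R^p$ with $p\ge2$. Let $\widehat{\mathbf T}$ and $\widehat{\mathbf S}$ be the Kendall and Spearman correlation matrices, defined as in \citet{han}, and let $\mathbf T,\mathbf S$ be their population versions. Up to $O(1/T)$, their entries are U-statistics of orders two and three, with bounded kernels that depend on two coordinates.

\begin{corollary}
Put $\Delta=\|\widehat{\mathbf T}-\mathbf T\|_{\max}+\|\widehat{\mathbf S}-\mathbf S\|_{\max}$.
\begin{itemize}
\item[\rm(i)] If all bivariate components satisfy {\rm(B1)} and {\rm(B2)} with common constants, then $\Delta=O_P\big(\sqrt{\log p/T}+\log p\log T/T\big)$.
\item[\rm(ii)] If each bivariate component is an instantaneous function of a Gaussian sequence as in Corollary~\ref{cor:gauss}, with common $d$ and $\kappa$, then $\Delta=O_P\big(\sqrt{\log p/T}\big)$.
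\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} or Corollary~\ref{cor:gauss} to each entry and take a union bound.
\end{proof}

\section{Proofs}

Let $h=(h_t)_{t\in\cI_r}$ with $|h_t|\le1$. We split
\[
U(h)-\theta(h)=\underbrace{U(h)-\theta_R(h)}_{\text{variance term}}+\underbrace{\theta_R(h)-\theta(h)}_{\text{bias term}},
\]
where the center $\theta_R(h)$ is computed from reference laws that we now define.

For $t\in\cI_r$ write $t|J=(t_1,\dots,t_J)$. A \emph{stem} is a tuple $\tau=t|J$ with $0\le J<r$. For the empty stem, put $\tau_0=0$. For a stem of length $J$, let
\[
N_\tau=\binom{T-1-\tau_J}{r-1-J},\qquad\pi_J(\tau)=N_\tau\Big/\binom{T-1}{r-1}.
\]
Then $\pi_J$ is the law of the $J$ smallest elements of a uniform $(r-1)$-subset of $[T-1]$. In particular, for each $s\in[T]$,
\begin{equation}\label{eq:spread}
\pi_J\{\tau:s\in\tau\}\le\frac{r-1}{T-1}\le\frac rT.
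\end{equation}

\begin{definition}
A \emph{reference system with lag $n\ge1$} assigns to each stem $\tau$ of length $J$ a Markov kernel $R_\tau(y,dx)$ from $\cX^J$ to the sequences $(x_s)_{\tau_J<s\le T}$, and a finite random variable $W_\tau\ge0$. We require:
\begin{itemize}
\item[(R1)] each law $R_\tau(y,\cdot)$ has property $S(v,w,b)$;
\item[(R2)] for every measurable $F\ge0$,
\[
\E\big[W_\tau F\big(X_\tau,(X_s)_{s\ge\tau_J+n}\big)\big]\le\sup_y\int F\big(y,(x_s)_{s\ge\tau_J+n}\big)R_\tau(y,dx).
\]
\end{itemize}
We always take $R_\emptyset$ to be the law of $X$ and $W_\emptyset=1$. The \emph{cost} of the system is
\[
D=\max_{0\le J<r}\sum_\tau\pi_J(\tau)\log(1/W_\tau)\in[0,\infty].
\]
\end{definition}

Starting from $h_{t,r}=h_t$, define for $J=r-1,\dots,0$
\[
h_{t,J}(y)=\int h_{t,J+1}(y,x_{t_{J+1}})\,R_{t|J}(y,dx),
\]
and put $V_J(h)=\binom Tr^{-1}\sum_th_{t,J}(X_{t|J})$. Then $V_r(h)=U(h)$, and $\theta_R(h):=V_0(h)$ is deterministic. We call the references \emph{unconditional} if $R_\tau(y,\cdot)$ is the law of $(X_s)_{s>\tau_J}$ for every $y$. In that case $\theta_R=\theta$, and (R1) follows from property $S(v,w,b)$ for $X$.

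\subsection{Bounding the variance term}

\begin{theorem}[Variance]\label{thm:var}
There is $C_r$, depending only on $r$, such that for every reference system and every $u\ge1$,
\[
\P\bigg(|U(h)-\theta_R(h)|>C_r\Big\{\sqrt{\frac{(v\,\theta_R(h^2)+w)u}T}+\frac{(v+b)u+n-1}T\Big\},\ D\le u\bigg)\le e^{-u}.
\]
\end{theorem}

The proof writes each increment $V_{J+1}-V_J$ as an average of linear statistics. We change the measure separately in each of them and only then average, so that the price is the mean of the $\log(1/W_\tau)$. The resulting variance is a statistic of lower order, which we control by induction.

\begin{proof}
{\bf Step I: the increments.} Fix $J<r$. For a stem $\tau$ of length $J$ and $s>\tau_J$, put
\begin{equation}\label{eq:g}
g_{\tau,s}(y,x)=\frac1{N_\tau}\sum_{t:\ t|(J+1)=(\tau,s)}h_{t,J+1}(y,x).
\end{equation}
The sum has $\binom{T-s}{r-J-1}\le N_\tau$ terms, so $|g_{\tau,s}|\le1$. Define
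\begin{align*}
Z_\tau&=\sum_{s\ge\tau_J+n}\Big\{g_{\tau,s}(X_\tau,X_s)-\int g_{\tau,s}(X_\tau,x_s)R_\tau(X_\tau,dx)\Big\},\\
A_\tau&=\sum_{s\ge\tau_J+n}\int g_{\tau,s}(X_\tau,x_s)^2R_\tau(X_\tau,dx),
\end{align*}
and $Z=\sum_\tau\pi_J(\tau)Z_\tau$. Since $N_\tau/\binom Tr=r\pi_J(\tau)/T$, we would have $V_{J+1}(h)-V_J(h)=rZ/T$ if the sums began at $\tau_J+1$. Each omits at most $n-1$ terms of size at most $2$. Hence
\begin{equation}\label{eq:incr}
|V_{J+1}(h)-V_J(h)|\le\frac rT\{|Z|+2(n-1)\}.
\end{equation}
Jensen's inequality gives $(h_{t,J+1})^2\le(h^2)_{t,J+1}$. By Cauchy--Schwarz, $g_{\tau,s}^2$ is therefore at most the expression \eqref{eq:g} formed from $h^2$. Integrating and summing,
\begin{equation}\label{eq:A}
\sum_\tau\pi_J(\tau)A_\tau\le\binom{T-1}{r-1}^{-1}\sum_t(h^2)_{t,J}(X_{t|J})\le T\,V_J(h^2).
\end{equation}

{\bf Step II: change of measure.} For $|\eta|\le1/b$, (R1) and (R2) give
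\[
\E\big[W_\tau\exp\{\eta Z_\tau-\eta^2(vA_\tau+wT)\}\big]\le e.
\]
The geometric mean of these variables with weights $\pi_J$ is at most their arithmetic mean. With \eqref{eq:A}, this yields
\[
\E\exp\big\{\eta Z-\eta^2T(vV_J(h^2)+w)-D\big\}\le e.
\]
Fix a number $a\ge0$ and $0<\eta\le1/b$. Markov's inequality, applied for $\eta$ and $-\eta$, gives
\[
\P\big(|Z|>\eta T(va+w)+3u/\eta,\ V_J(h^2)\le a,\ D\le u\big)\le2e^{1-2u}\le2e^{-u}.
\]
Take $\eta=\min\{1/b,\sqrt{u/(T(va+w))}\}$ and use \eqref{eq:incr}. On $\{V_J(h^2)\le a,\ D\le u\}$, outside an event of probability at most $2e^{-u}$,
\begin{equation}\label{eq:step}
|V_{J+1}(h)-V_J(h)|\le r\Big\{4\sqrt{\frac{(va+w)u}T}+\frac{3bu+2(n-1)}T\Big\}.
\end{equation}

{\bf Step III: induction.} Put
\[
\delta=\sqrt{\frac{wu}T}+\frac{(v+b)u+n-1}T,\qquad\varepsilon(h)=\sqrt{\frac{v\,\theta_R(h^2)u}T}+\delta.
\]
We claim that for each $J\le r$ there is $B_J$, depending only on $r$, such that for every family $h$ bounded by one,
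\[
\P\big(|V_J(h)-\theta_R(h)|>B_J\,\varepsilon(h),\ D\le u\big)\le(2^{J+1}-2)e^{-u}.
\]
This is trivial for $J=0$. Assume it for $J$, and apply it to both $h$ and $h^2$. Since $h_t^4\le h_t^2$ and $vu/T\le\delta$, we have $\varepsilon(h^2)\le\varepsilon(h)\le\theta_R(h^2)+2\delta$. So the bound for $h^2$ implies
\[
V_J(h^2)\le a:=(1+2B_J)(\theta_R(h^2)+\delta).
\]
For this $a$, the right side of \eqref{eq:step} is at most $C\varepsilon(h)$, because $\sqrt{\delta vu/T}\le\delta$. The exceptional probabilities add up to $\{2(2^{J+1}-2)+2\}e^{-u}$, which proves the claim for $J+1$.

Finally, take $J=r$ and replace $u$ by $(r+2)u$. This enlarges the event $\{D\le u\}$, and $2^{r+1}e^{-(r+2)u}\le e^{-u}$.
\end{proof}

\subsection{Bounding the cost}

The first lemma is where the exponent $r/T$ appears.

\begin{lemma}\label{lem:density}
Suppose $X$ has a density $f$ with respect to a product $\nu=\nu_1\otimes\dots\otimes\nu_T$ of probability measures. Then the unconditional references satisfy {\rm(R2)} with lag $1$, for weights whose cost obeys
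\[
\P\Big(D>\frac rT\log f(X)+z\Big)\le re^{-z}\qquad\text{for all }z\ge0.
\]
\end{lemma}

\begin{proof}
Let $f_s$ be the density of $(X_s,\dots,X_T)$, obtained by integrating $f$, and let $f_{T+1}=1$. Put $\varphi_s=f_s/f_{s+1}$ where $0<f_{s+1}<\infty$, and $\varphi_s=1$ elsewhere. Then $\varphi_s$ depends only on $x_s,\dots,x_T$, and
\[
\int\varphi_s\,d\nu_s(x_s)=1,\qquad f_j=\prod_{s\ge j}\varphi_s\quad\nu\text{-a.e.}
\]
Also $0<\varphi_s(X)<\infty$ almost surely. Set $W_\tau=\prod_{s\in\tau}\varphi_s(X)^{-1}$.

For $F$ as in (R2), we have $\E[W_\tau F]\le\int F\prod_{s\notin\tau}\varphi_s\,d\nu$. Integrate out the variables $x_s$ with $s<\tau_J$ and $s\notin\tau$, in increasing order. When $x_s$ is integrated, it appears only in $\varphi_s$, which integrates to one. What remains is the integral of $Ff_{\tau_J+1}$. This is an average, over $y\sim\bigotimes_{s\in\tau}\nu_s$, of the integral on the right of (R2). So (R2) holds.

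Fix $J$ and let $c_s=r/T-\pi_J\{\tau:s\in\tau\}$. By \eqref{eq:spread}, $0\le c_s\le1$. Moreover,
\[
\sum_\tau\pi_J(\tau)\log\frac1{W_\tau}=\frac rT\log f(X)+\log\prod_s\varphi_s(X)^{-c_s}.
\]
Jensen's inequality gives $\int\varphi_s^{1-c_s}d\nu_s\le1$. Integrating $x_1,x_2,\dots$ in turn,
\[
\E\prod_s\varphi_s(X)^{-c_s}\le\int\prod_s\varphi_s^{1-c_s}\,d\nu\le1.
\]
Markov's inequality and a union bound over $J$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:beta}
For every lag $n$, the unconditional references satisfy {\rm(R2)} for weights with $\P(D>1)\le2T^r\beta(n)$.
\end{lemma}

\begin{proof}
For a nonempty stem, let $\mu$ be the law of the pair $(X_\tau,(X_s)_{s\ge\tau_J+n})$, and let $\mu'$ be the product of its two marginals. Let $G$ be the set where the density of $\mu$ with respect to $\mu+\mu'$ exceeds twice that of $\mu'$. Then $\mu(G)\le2\{\mu(G)-\mu'(G)\}\le2\beta(n)$. Put $W_\tau=0$ if the pair lies in $G$, and $W_\tau=1/2$ otherwise. Then $\E[W_\tau F]\le\int F\,d\mu'$, which gives (R2). There are at most $T^r$ stems, and $D\le\log2$ unless some weight vanishes.
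\end{proof}

\subsection{Bounding the bias term}

The bias vanishes for unconditional references. In case (c) we need the following estimate, whose proof follows \citet{yoshihara}.

\begin{lemma}\label{lem:bias}
If the $X_t$ have a common law and $|h|\le1$, then $|\E U(h)-\theta(h)|\le2r^2T^{-1}\sum_{n<T}\beta(n)$.
\end{lemma}

\begin{proof}
Separating one variable at a time, the law of $X_t$ is within total variation distance $\sum_{j<r}\beta(t_{j+1}-t_j)$ of $P^r$. For given $j$ and $n$, the number of $t\in\cI_r$ with $t_{j+1}-t_j=n$ is $\binom{T-n}{r-1}\le(r/T)\binom Tr$. Sum over $j$ and $n$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Use the reference system of Lemma~\ref{lem:density}, and take $z=u+\log(2r)$. On $\{\log f(X)\le Tu\}$ we have $D\le u':=ru+z$, outside an event of probability $e^{-u}/2$. Apply Theorem~\ref{thm:var} with $u'$, noting that $u'\le C_ru$ and $e^{-u'}\le e^{-u}/2$.
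\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar h=(h-\theta(h))/(2M)$ and $\bar\sigma=\sigma/(2M)$, so that $|\bar h|\le1$, $\theta(\bar h)=0$ and $\theta(\bar h^2)=\bar\sigma^2$. Let $\varsigma=\max(\bar\sigma,1/T)\le1/2$. Apply Lemma~\ref{lem:sum} with $m=\lceil(2/\gamma)\log(1/\varsigma)\rceil$. Every law with $\alpha(n)\le Ke^{-\gamma n}$ then has property $S(v,w,b)$, where
\[
v+b\lesssim\log T,\qquad v\bar\sigma^2+w\lesssim\sigma_*^2/M^2+T^{-2}.
\]
By Lemma~\ref{lem:convert}(i), it suffices to show that for $u\ge1$,
\begin{equation}\label{eq:goal}
\P\bigg(|U(\bar h)|>C\Big\{\frac{\sigma_*}M\sqrt{\frac{Lu}T}+\frac{Lu\log T}T\Big\}\bigg)\le3e^{-u}.
\end{equation}

In case (a), apply Theorem~\ref{thm:transfer} with $Lu$ in place of $u$, and use \eqref{eq:info}.

In case (b), choose $n\lesssim u+\log T$ with $2T^r\beta(n)\le e^{-u}$. Then combine Lemma~\ref{lem:beta} with Theorem~\ref{thm:var}.

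In case (c), let $R_\tau(y,\cdot)$ be the conditional law given $X_\tau=y$. On a null set of $y$ outside which (A2) holds, use the unconditional law instead. Then (R1) and (R2) hold with $n=1$ and $W_\tau=1$, so $D=0$. By the tower property, $\theta_R(\cdot)=\E U(\cdot)$. Lemma~\ref{lem:bias} and (A1) give
\[
|\theta_R(\bar h)|\lesssim\frac{\log T}T,\qquad\theta_R(\bar h^2)\le\bar\sigma^2+\frac{C\log T}T.
\]
Together these add at most $Cu\log T/T$ to the deviation in Theorem~\ref{thm:var}, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Finitely many values of $T$ can be absorbed into $c$, since $|U(h)-\theta(h)|\le2$. The kernels $r^{-1}\sum_jg(x_j)$ show that $H_r$ implies $H_1$.

Assume $H_1$. By stationarity and Lemma~\ref{lem:convert}(ii), \eqref{eq:S} holds with $v=0$, $w=C$ and $b=Cb_T$ whenever $g_s$ equals a fixed function on an interval and vanishes elsewhere. By convexity, it also holds for $g_s=c_sg$, where $c_s\in[0,1]$ is nonincreasing on an interval and zero elsewhere.

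The proof of Theorem~\ref{thm:transfer} uses \eqref{eq:S} only for the functions \eqref{eq:g}, formed from $h$ and its powers. Here $h_{t,J+1}$ does not depend on $t$. These functions therefore have the form just described, with $c_s=\binom{T-s}{r-J-1}/N_\tau$ for $s>\tau_J$. So the conclusion of Theorem~\ref{thm:transfer} holds. Now \eqref{eq:info} and Lemma~\ref{lem:convert}(i) give $H_r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
Let $\rho(h)$ be the remainder in the statement; it is linear in $h$. Choose a finite partition of $\cX$ and a symmetric kernel $|g|\le M$, constant on products of cells, with $\|h-g\|_{L^2(P^r)}\le\epsilon'$. Apply \eqref{eq:goal} to $h-g$ and to $h_1-g_1$. Both are bounded by $2M$ and have standard deviation at most $\epsilon'$. For small $\epsilon'$, this gives $|\rho(h-g)|\le\epsilon\sqrt{u/T}+Cu\log T/T$ outside an event of probability $6e^{-u}$.

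Up to $O(1/T)$, $U(g)$ equals the corresponding V-statistic, which is a polynomial in the cell frequencies. Taylor's formula gives $|\rho(g)|\le C(\zeta^2+1/T)$, where $\zeta\le1$ is the largest deviation of a cell frequency from its mean. By \eqref{eq:goal} with $r=1$, $\zeta^2\le Cu\log T/T$ outside an event of probability $Ce^{-u}$.
\end{proof}

\appendix

\section{Proofs of Propositions \ref{prop:suff} and \ref{prop:singular}}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
In (i), take $\nu_s=P$ and $\psi(x)=1/P(\{x\})$. In (ii), let $\nu_s$ have density $c_d(1+|x|)^{-d-1}$, and put $\psi(x)=Bc_d^{-1}(1+|x|)^{d+1}$. In both cases $f(X)\le\prod_s\psi(X_s)$, and a positive power of $\psi(X_1)$ has a bounded mean. By Jensen's inequality, $\E\psi(X_1)^{1/L}\le2$ for large $L$. The arithmetic--geometric mean inequality then gives $\E f(X)^{1/(LT)}\le2$, and Markov's inequality gives \eqref{eq:info}.
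\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:singular}]
Let $X_t=(Y_t^{k,i}:k\ge1,\ i\le16^k)$, where the $Y^{k,i}$ are independent centered stationary Gaussian sequences of unit variance. The sequence $Y^{k,i}$ has correlation $\epsilon_k=4^{-k}/k$ at lag $k$ and zero at all other positive lags. Its covariance differs from the identity by at most $2\epsilon_k\le1/2$ in norm. Only components with $k\ge n$ are correlated across a lag of $n$, so Lemma~\ref{lem:gauss}(ii) gives $\alpha(n)\le4\epsilon_n$.

In a sample of size $T$, the components with $k\ge T$ are white noise. Hence $X$ has a density $f$ with respect to $P^T$, and Lemma~\ref{lem:gauss}(i) gives
\[
\E f(X)=\int f^2dP^T\le\exp\Big(2T\sum_k16^k\epsilon_k^2\Big)\le e^{4T}.
\]
Markov's inequality gives \eqref{eq:info} with $L=5$.

Fix $n$, and consider the pairs $(Y_s^{k,i},Y_{s+k}^{k,i})$ with $k\ge n$ and $n-k\le s\le0$. They are mutually independent, both under the joint law of $(X_s)_{s\le0}$ and $(X_s)_{s\ge n}$ and under the product law. The correlation within a pair is $\epsilon_k$ in the first case and zero in the second, so the squared Hellinger distance is of order $\epsilon_k^2$. The sum of $\epsilon_k^2$ over all pairs is $\sum_{k\ge n}(k-n+1)/k^2=\infty$. By the theorem of \citet{kakutani} on infinite products, the two laws are singular. Thus $\beta(n)=1$.
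\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}

Let $(\xi_j)_{j\in\mathbb Z}$ be independent Bernoulli variables with mean $e^{-u}/T$. Define a symmetric matrix $A$, with zero diagonal, by
\[
A_{st}=\one\big(t-s<T\text{ and }\xi_j=1\text{ for some }s\le j<t\big),\qquad s<t.
\]
Then $\|A\|\le2T$. Put $\epsilon=\sqrt{\lambda/(Td)}$, with $d$ so large that $4T\epsilon\le e^{-T}$. Given $\xi$, let the $d$ coordinates of $(X_t)_{t\in\mathbb Z}$ be independent centered Gaussian sequences with covariance $I+\epsilon A$. The resulting sequence is strictly stationary with standard normal marginals.

{\bf Proof of (i).} Let $\mu_\xi$ be the conditional joint law of $(X_s)_{s\le0}$ and $(X_s)_{s\ge n}$, with marginals $\mu_\xi^-$ and $\mu_\xi^+$. The first marginal depends only on $(\xi_j)_{j<0}$ and the second only on $(\xi_j)_{j\ge n}$, so they are independent. Therefore the unconditional joint law, minus the product of its marginals, equals
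\[
\E[\mu_\xi-\mu_\xi^-\otimes\mu_\xi^+].
\]
The integrand vanishes if $n\ge T$, and also if $\xi_j=0$ for all $|j|<T$. This gives the bound on $\beta(n)$, and $\alpha(n)=0$ for $n\ge T$. For $n<T$, Lemma~\ref{lem:gauss}(ii) gives $\alpha(n)\le4T\epsilon\le e^{-n}$.

{\bf Proof of (ii).} Let $f_\xi$ be the conditional density of $X$ with respect to $P^T$, so that $f=\E_\xi f_\xi$. Lemma~\ref{lem:gauss}(i) gives $\int f_\xi^2dP^T\le\exp(d\epsilon^2T^2)=e^{\lambda T}$. By convexity $\E f(X)\le e^{\lambda T}$, and the second bound follows. With probability at least $1-e^{-u}$ we have $\xi_1=\dots=\xi_{T-1}=0$, and then $X$ has law $P^T$. Since $P^T(f>e^z)\le e^{-z}$, the first bound follows.

{\bf Proof of (iii).} Symmetry gives $\theta(h)=0$. With probability at least $1-\exp(-e^{-u}/4)\ge e^{-u}/8$, some $j\in[T/4,3T/4]$ has $\xi_j=1$. Fix such a value of $(\xi_1,\dots,\xi_{T-1})$. Then $A_{st}=1$ for a fraction at least $j(T-j)/\binom T2\ge3/8$ of the pairs $s<t$ in $[T]$.

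Let $a=\sqrt{\lambda/T}\in[T^{-1/2},1]$ and let $d\to\infty$. By Lyapunov's central limit theorem, the variables $d^{-1/2}\langle X_s,X_t\rangle$, $s<t$, converge jointly to independent $N(aA_{st},1)$ variables. Indeed, they are normalized sums over $d$ independent coordinates, with bounded third moments and with covariance tending to the identity. So $U(h)$ converges in law to an average of $\binom T2$ independent signs. This average has mean at least $\frac38(2\Phi(a)-1)\ge a/6$, where $\Phi$ is the normal distribution function, and variance at most $4/T^2$. By Chebyshev's inequality, it exceeds $a/12$ with probability at least $1-576/T\ge3/4$, for $T\ge T_0$.

There are finitely many values of $(\xi_1,\dots,\xi_{T-1})$. For large $d$, the conditional probability of $U(h)\ge a/12$ is thus at least $1/2$ for all the values under consideration. This proves (iii) with $c_0=1/16$.\qed

\section{Auxiliary lemmas}

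The first lemma supplies the input for sums. It refines the inequalities of \citet{mpr} and uses their recursive splitting, with an average over the position of each gap. Their Theorem~1 could be used instead, and would give Theorem~\ref{thm:main} with $M^2$ in place of $\sigma_*^2$ and with the $\log\log$ factor of \eqref{eq:han}.

\begin{lemma}\label{lem:sum}
Let $I\subset[T]$ be an interval, and suppose $(Z_s)_{s\in I}$ has $\alpha(n)\le Ke^{-\gamma n}$. Then its law has property $S(Cm,Ce^{-\gamma m},C\log T)$ for every integer $m\ge1$, with $C$ depending only on $K,\gamma$.
\end{lemma}

\begin{proof}
Let $Y_s=g_s(Z_s)-\E g_s(Z_s)$, so that $|Y_s|\le2$. For an interval $Q$ and coefficients $a=(a_s)$, put $\Psi(Q,a)=\log\E\exp(\sum_{s\in Q}a_sY_s)\ge0$. Let $N_0=\lceil\log T\rceil+1$ and $\ell=\max\{2,(4/\gamma)\log(4KT)\}$. We use the standard bound $|\mathrm{Cov}(F,G)|\le4\alpha(\sigma(F),\sigma(G))\|F\|_\infty\|G\|_\infty$.

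Suppose $k=|Q|\ge4\ell$, and let $N=\min\{N_0,\lfloor\sqrt{k/\ell}\rfloor\}$. Then $N\ge2$ and $k/N\ge2\ell$. After the first $\lceil k/4\rceil$ points of $Q$, mark $N$ consecutive intervals $G_1,\dots,G_N$ of $\lfloor k/(4N)\rfloor$ points each. Removing any $G_i$ leaves two nonempty intervals, of length at most $3k/4$ and at distance at least $k/(4N)$. Let $a_s'=a_sN/(N-1)$ on $\bigcup_iG_i$, and $a'_s=a_s$ elsewhere. Then
\[
\sum_{s\in Q}a_sY_s=\frac1N\sum_{i=1}^N\sum_{s\in Q\setminus G_i}a_s'Y_s.
\]
Suppose $\max|a_s'|\le\gamma/(16N_0)$. The exponentials of the sums over the two pieces of $Q\setminus G_i$ then have covariance at most
\[
4K\exp\Big(-\frac{\gamma k}{4N}+\frac{\gamma k}{8N_0}\Big)\le4Ke^{-\gamma\ell/4}\le\frac1T.
\]
By convexity, and since $\Psi\ge0$, the pieces $Q',Q''$ of some $Q\setminus G_i$ satisfy
\[
\Psi(Q,a)\le\Psi(Q',a')+\Psi(Q'',a')+1/T.
\]

Start from $Q=I$ and $a_s=\eta$, and split until every interval is shorter than $4\ell$. There are at most $T$ splits. Along a chain of nested intervals, the lengths shrink by a factor of at least $4/3$ each time. Since $N/(N-1)\le\exp(2/N_0+4\sqrt{\ell/k})$, the coefficients grow in total by at most an absolute factor $C_0$. Put $b=C_0\max(16N_0/\gamma,8\ell)\lesssim\log T$, and let $|\eta|\le1/b$. Then all splits are legitimate, and $|\sum_{s\in Q}a_sY_s|\le1$ on each final interval $Q$. There,
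\[
\Psi(Q,a)\le\mathrm{Var}\Big(\sum_{s\in Q}a_sY_s\Big)\le C_0^2\eta^2\Big(2m\sum_{s\in Q}\E g_s(Z_s)^2+Ce^{-\gamma m}|Q|\Big).
\]
The last step uses Cauchy--Schwarz for lags below $m$ and the covariance bound for the other lags. Summing over the final intervals, which are disjoint, gives \eqref{eq:S}.
\end{proof}

The remaining two lemmas are standard.

\begin{lemma}\label{lem:convert}
Let $Y$ be a random variable, $V\ge0$ and $B>0$.
\begin{itemize}
\item[\rm(i)] If $\P(|Y|>\sqrt{Vu}+Bu)\le3e^{-u}$ for all $u\ge1$, then $\P(|Y|\ge x)\le2\exp\{-x^2/(8V+8Bx)\}$ for all $x>0$.
\item[\rm(ii)] If $\P(|Y|\ge x)\le2\exp\{-x^2/(V+Bx)\}$ for all $x>0$, then $\log\E e^{\eta Y}\le1+2\eta^2V$ for all $|\eta|\le1/(8B)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take $u=x^2/(4V+4Bx)$, so that $\sqrt{Vu}+Bu<x$. The hypothesis is trivially true for $u<1$, and $\min(1,3e^{-u})\le2e^{-u/2}$. For (ii), $|Y|$ is stochastically at most $\sqrt{V\zeta}+B\zeta$, where $\zeta-\log2$ is standard exponential. Now $|\eta|(\sqrt{V\zeta}+B\zeta)\le2\eta^2V+\zeta/4$, and $\E e^{\zeta/4}<e$.
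\end{proof}

\begin{lemma}\label{lem:gauss}
Let $G$ be a countable centered Gaussian family with covariance $I+E$, where $\|E\|\le1/2$.
\begin{itemize}
\item[\rm(i)] If the family is finite, its density $f$ with respect to the standard normal law $\nu$ satisfies $\int f^2d\nu\le\exp(\mathrm{tr}\,E^2)$.
\item[\rm(ii)] For disjoint index sets $Q,Q'$, we have $\alpha(\sigma(G_Q),\sigma(G_{Q'}))\le2\|E_{Q\times Q'}\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Diagonalizing $E$ gives $\int f^2d\nu=\det(I-E^2)^{-1/2}$, which implies (i). The coefficient $\alpha$ is at most the maximal correlation. For Gaussian families, the latter equals the supremum of the correlations between linear combinations \citep{kr}. A combination with a unit coefficient vector has variance at least $1/2$, which gives (ii).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Borisov and Volodko(2009)]{bv}
Borisov, I.~S. and Volodko, N.~V. (2009). Exponential inequalities for the distributions of canonical U- and V-statistics of dependent observations. \emph{Siberian Adv. Math.} 19, 1--12.

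\bibitem[Chen et~al.(2015)]{cdp}
Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.

\bibitem[Dedecker and Gou\"ezel(2015)]{dg}
Dedecker, J. and Gou\"ezel, S. (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.} 20.

\bibitem[Dehling and Wendler(2010)]{dw}
Dehling, H. and Wendler, M. (2010). Central limit theorem and the bootstrap for U-statistics of strongly mixing data. \emph{J. Multivariate Anal.} 101, 126--137.

\bibitem[Duchemin et~al.(2023)]{ddl}
Duchemin, Q., De Castro, Y. and Lacour, C. (2023). Concentration inequality for U-statistics of order two for uniformly ergodic Markov chains. \emph{Bernoulli} 29. arXiv:2011.11435.

\bibitem[Esposito and Mondelli(2023)]{em}
Esposito, A.~R. and Mondelli, M. (2023). Concentration without independence via information measures. arXiv:2303.07245.

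\bibitem[Giraudo(2026)]{giraudo}
Giraudo, D. (2026). Functional central limit theorems for U-statistics of beta-mixing data. arXiv:2605.30999.

\bibitem[Han(2018)]{han}
Han, F. (2018). An exponential inequality for U-statistics under mixing conditions. \emph{J. Theoret. Probab.} 31, 556--578. arXiv:1609.06821.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Ibragimov(1962)]{ibragimov}
Ibragimov, I.~A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.

\bibitem[Ibragimov and Rozanov(1978)]{ir}
Ibragimov, I.~A. and Rozanov, Y.~A. (1978). \emph{Gaussian Random Processes}. Springer.

\bibitem[Kakutani(1948)]{kakutani}
Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49, 214--224.

\bibitem[Kolmogorov and Rozanov(1960)]{kr}
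Kolmogorov, A.~N. and Rozanov, Y.~A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.

\bibitem[Merlev\`ede et~al.(2009)]{mpr}
Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, 273--292. IMS.

\bibitem[Russo and Zou(2016)]{rz}
Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In \emph{Proceedings of AISTATS}.

\bibitem[Shen et~al.(2019)]{shw19}
Shen, Y., Han, F. and Witten, D. (2019). Tail behavior of dependent V-statistics and its applications. arXiv:1902.02761.

\bibitem[Shen et~al.(2020)]{shw20}
Shen, Y., Han, F. and Witten, D. (2020). Exponential inequalities for dependent V-statistics via random Fourier features. \emph{Electron. J. Probab.} 25. arXiv:2001.01297.

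\bibitem[Xu and Raginsky(2017)]{xr}
Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. In \emph{Advances in Neural Information Processing Systems 30}.

\bibitem[Yoshihara(1976)]{yoshihara}
Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete} 35, 237--252.

\end{thebibliography}

\end{document}
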